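\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,cite}
\allowdisplaybreaks[3]
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

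\begin{document}
\title{\huge Spatial Random Sampling in a Union of Subspaces: Sharp Sample Complexity and Balance Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial Random Sampling (SRS) sketches unbalanced data by keeping the columns best aligned with random directions. For $s$ independent random subspaces of dimension $d$, the available sample bound is of order $\max(d,\log n_{\max})\log(sd)/p_{\min}$, where $n_{\max}$ is the largest population and $p_{\min}$ the smallest probability of sampling a cluster. This paper reduces the bound to order $(d+\log s)/p_{\min}$, with optimal leading constants, and drops the independence of the subspaces. The new bound tolerates any imbalance once the ambient dimension exceeds $d^{3/2}$ times logarithmic factors. The exponent $3/2$ is sharp: below it, even the earlier bound fails. We also determine the population at which a cluster is assured its fair share $1/s$ of the samples. Above this population, SRS finds a basis of every subspace with $O(sd+s\log s)$ samples, which is optimal among methods that draw i.i.d.\ columns.
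\end{abstract}

\section{Introduction}
A small set of columns can stand in for a large data matrix only if it retains the structure that later processing looks for. When the data lie in a union of subspaces, the sketch should contain a basis of each subspace, including those with few points. Random Index Sampling (RIS), which picks columns uniformly, needs a sketch whose size grows with the imbalance of the populations.

The alternatives fall into two groups. The first aims at the column space of the data. It includes leverage score sampling, which spans a matrix of rank $r$ with $O(r\log r)$ draws (see \cite{hamm}), and adaptive selection of exemplars \cite{dyer,you}. The guarantees in these works yield a basis of each subspace when the subspaces are independent. For dependent subspaces, a sketch can span the data and still miss entire clusters. The second group maximizes random linear functions over the data. Damle and Sun \cite{damle} bound the number of functions needed to find all extreme points in terms of the smallest solid angle of a normal cone. For normalized data, that task amounts to finding every column. Spatial Random Sampling (SRS), due to Rahmani and Atia \cite{srs}, uses the same mechanism to build small balanced sketches.

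The closest earlier result is the main sample complexity statement of \cite{srs}, and we know of no later improvement of it. It concerns $s$ independent random subspaces of dimension $d$ that hold $n_1,\dots,n_s$ uniform points. Let $r=sd$, and let $p_i$ be the probability of sampling from cluster $i$. According to \cite[Lemma 4]{srs},
\begin{equation}
n\ \ge\ \frac{\xi_{\max}}{\min_i p_i}\Big(2+\frac{3}{\xi_{\min}}\log\frac{2s}{\delta}\Big)
\label{eq:old}
\end{equation}
draws span the data with probability at least $1-2\delta-2\sum_i n_i^{-3}$. Here $\xi_{\max}$ and $\xi_{\min}$ are the extreme values of $10c_0\max(d,\log n_i)\log(2r/\delta)$, for a constant $c_0$. In addition, \cite[Lemma 5]{srs} gives a lower bound close to $1/s$ for the probability of the smallest cluster once its population exceeds an unspecified number.

The bound (\ref{eq:old}) multiplies the dimension by a logarithm, grows with the largest population, and excludes dependent subspaces. This paper removes these three features and identifies the unspecified population. It also shows that a condition absent from \cite{srs} is unavoidable, because SRS may return the same few columns of a cluster again and again.

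As for notation, matrices and vectors are set in bold. The symbol $\sigma$ stands for the uniform probability measure on a unit sphere $\Sp^{k-1}\subset\RR^k$, or on a product of spheres. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a function. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Proposed Analysis}
A basis of a subspace requires $d$ \emph{different} columns. The analysis therefore follows the probability that a cluster retains after its most likely columns have been collected. This section states the results, and Section \ref{sec:proofs} proves them.

\subsection{Spatially random column sampling}
Algorithm 1 recalls the method. Throughout, the columns of $\bD\in\RR^{N_1\times N_2}$ form $s$ clusters, each lying in a subspace of dimension $d$.

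\begin{algorithm}
\caption{SRS with replacement \cite{srs}}
{\footnotesize
\textbf{Input:} $\bD\in\RR^{N_1\times N_2}$ with unit columns, and a sketch size $n$.\\
\textbf{1.} Draw independent uniform directions $\bphi_1,\dots,\bphi_n\in\Sp^{N_1-1}$.\\
\textbf{2.} For each $t$, select the column $\mathbf{d}$ of $\bD$ that maximizes $|\bphi_t^T\mathbf{d}|$.\\
\textbf{Output:} The selected columns.}
\end{algorithm}

\begin{definition}
Given $\bD$, let $w_{ik}$ be the probability that a draw returns column $k$ of cluster $i$. Set $p_i=\sum_k w_{ik}$ and $p_{\min}=\min_ip_i$. The trimmed probability $p_i^-$ is the same sum with its $d-1$ largest terms removed. A sketch is complete if it contains $d$ linearly independent columns of every cluster.
\end{definition}

A complete sketch spans the column space of $\bD$, and for independent subspaces the converse holds. The following coupon collector estimates, of the type studied in \cite{newman}, apply to any i.i.d.\ sampler. Define
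\[
\nu=d+\sqrt{2d\log(s/\delta)}+\log(s/\delta).
\]

\begin{lemma}
Suppose $s\ge2$, any $d$ columns of a cluster are linearly independent, and $n$ columns are drawn i.i.d.\ from some distribution. Let $0<\delta\le1/2$. If $n\ge\nu/\min_ip_i^-$, the sketch is complete with probability at least $1-\delta$. Conversely, completeness with this probability requires
\[
n\ge\max\Big\{\frac{(1-\delta)d}{p_{\min}},\ \frac{1-p_{\min}}{p_{\min}}\log\frac1\delta,\ sd,\ (s-1)\log\frac{s}{2\delta}\Big\}.
\]
\label{lm:coupon}
\end{lemma}

\subsection{Sample complexity analysis}
We adopt the data model of \cite{srs} without the requirement that $\bD$ have rank $r$.

\begin{assumption}
Let $s\ge2$, $d\ge2$, $N_1\ge d+3$ and $r=sd$. The data matrix is $\bD=[\bU_1\bQ_1\ \cdots\ \bU_s\bQ_s]$. Each $\bU_i\in\RR^{N_1\times d}$ is a uniformly random orthonormal frame, and the $n_i$ columns of $\bQ_i$ are uniform on $\Sp^{d-1}$. All frames and columns are independent.
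\label{as:model}
\end{assumption}

Almost surely, any $d$ columns of a cluster are linearly independent and ties have probability zero. Write $\bQ=(\bQ_1,\dots,\bQ_s)$, and let $\bar p_i=\EE[p_i\mid\bQ]$ be the sampling probability averaged over the orientations of the subspaces. For $0<\epsilon,\delta\le1/4$, set
\[
\ell=\log\frac{r}{\epsilon\delta},\qquad n_{\min}=\min_in_i,\qquad \Delta=\log\frac{N_2}{n_{\min}}.
\]
The next theorem is the main result.

\begin{theorem}
Suppose Assumption \ref{as:model} holds, $n_{\min}\ge C\epsilon^{-1}d\log\frac{s}{\epsilon\delta}$, and
\begin{equation}
N_1\ \ge\ C\epsilon^{-1}\ell^4\,\min\big\{(d+\ell)^{3/2},\ (\Delta+\ell)^2\big\}.
\label{eq:ambient}
\end{equation}
Then, with probability at least $1-\delta$ over $\bD$, every cluster satisfies
\[
p_i^-\ge(1-\epsilon)p_i,\qquad |p_i/\bar p_i-1|\le\epsilon/10,\qquad p_i\ge\frac{n_{\min}}{5N_2}.
\]
For such $\bD$, SRS returns a complete sketch with probability at least $1-\delta$ whenever
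\begin{equation}
n\ \ge\ \frac{d+\sqrt{2d\log(s/\delta)}+\log(s/\delta)}{(1-\epsilon)\,p_{\min}}.
\label{eq:new}
\end{equation}
\label{th:main}
\end{theorem}

The product in (\ref{eq:old}) has become a sum, the term $\log n_{\max}$ has disappeared, and $N_1$ may be far below $r$. The condition on $n_{\min}$ quantifies the assumption $n_{\min}\gg d$ of \cite{srs}. The lower bound on $p_i$ shows that $p_{\min}$ is at least one fifth of its value for RIS.

Condition (\ref{eq:ambient}) is mild. For fixed $\epsilon,\delta$ and large $r$, it follows from the hypothesis $N_1\ge r$ of \cite{srs} if either $s\ge C\sqrt d\log^6r$ or $N_2/n_{\min}\le\exp(c\sqrt r/\log^2r)$, where $c,C$ may depend on $\epsilon,\delta$. Nevertheless, it cannot be dropped, and its exponent $3/2$ cannot be lowered.

\begin{theorem}
Suppose Assumption \ref{as:model} holds with $s=2$, $n_1=\lceil d^{9/8}\rceil$ and $n_2=d^{2d}$. Let $d\to\infty$ with $2d\le N_1=o(d^{3/2}/\sqrt{\log d})$. With probability tending to one, $p_{\min}=p_1$ and
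\[
p_1^-\le p_1\exp\big(-c\,d^{3/2}\sqrt{\log d}\,/N_1\big).
\]
Consequently, for every fixed $K$, the probability that $\lfloor d^K/p_{\min}\rfloor$ draws of SRS span the column space of $\bD$ tends to zero. The same holds if each $p_i$ is replaced by $\bar p_i$ or by $\EE p_i$ in this number of draws.
\label{th:counter}
\end{theorem}

In this example $\bD$ has rank $r$ and $n_{\min}/d\to\infty$, while (\ref{eq:old}) asks for only $O(d\log^2d)/p_{\min}$ draws. Hence the SRS part of \cite[Lemma 4]{srs} does not hold in the generality stated there. Its RIS part is unaffected.

\begin{remark}
A small $N_1$ is harmless when all populations are large. For any $N_1$, with probability at least $1-\delta$, every cluster satisfies $p_i^-\ge p_i-2d\log(2sn_i/\delta)/n_i$. On this event, (\ref{eq:new}) suffices if $n_ip_i\ge2\epsilon^{-1}d\log(2sn_i/\delta)$ for all $i$.
\label{rm:large}
\end{remark}

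\subsection{Balanced sketching}
We now determine when $p_{\min}$ is close to its best value $1/s$. Let $m=N_1-d$, let $X_j\sim\chi^2_d$ and $Y_j\sim\chi^2_m$ be independent, and define
\begin{equation}
\Lambda=\frac12\,\EE\max_{1\le j\le s}\Big(\frac{(m-2)X_j}{Y_j}-d\Big),\qquad K_i=\Lambda\,n_i^{-2/(d-1)}.
\label{eq:Lambda}
\end{equation}

\begin{theorem}
Suppose Assumption \ref{as:model} holds, and fix a cluster $i$ and $0<\epsilon\le1/4$.
\begin{enumerate}
\item If $K_i\le\epsilon/96$, then with probability at least $1-2e^{-c\epsilon^3n_i}$ over $\bQ_i$, we have $\bar p_i\ge(1-\epsilon)/s$ for all sizes and values of the other matrices $\bQ_j$.
\item For any $\bQ_i$, as the other populations tend to infinity, $s\bar p_i$ converges almost surely to a limit that is at most $K_i^{-(d-1)/4}+e^{-\sqrt{K_i}}$. This limit is below $1-\epsilon$ if $K_i\ge16\epsilon$.
\item We have $\Lambda\ge c(\log s+\sqrt{d\log s})$. If $N_1\ge\max(2d,C\log s)$, then also $\Lambda\le C(\log s+\sqrt{d\log s})$.
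\end{enumerate}
\label{th:balance}
\end{theorem}

Thus, the population that protects a cluster against arbitrarily large competitors is $(\Theta(\Lambda/\epsilon))^{(d-1)/2}$. For planes in high dimension and fixed $\epsilon$, it has order $\sqrt{\log s}$, which is consistent with the success of SRS on clusters of $20$ points reported in \cite{srs}. For fixed $s,\epsilon$ and $N_1\ge2d$, it grows as $d^{\,d/4+o(d)}$. Above the threshold, the sample complexity contains no unknown probabilities.

\begin{corollary}
Suppose Assumption \ref{as:model} holds, $N_1\ge C\epsilon^{-1}\ell^6$, and
$n_{\min}\ge\max\{(C\Lambda/\epsilon)^{(d-1)/2},\,C\epsilon^{-3}d\ell\}$. Then SRS returns a complete sketch with probability at least $1-2\delta$ if
\[
n\ \ge\ \frac{r+\sqrt{2rs\log(s/\delta)}+s\log(s/\delta)}{1-\epsilon}.
\]
\label{co:optimal}
\end{corollary}

By Lemma \ref{lm:coupon}, no i.i.d.\ sampler improves on this by more than a constant factor, even if it knows the cluster labels. The factor tends to $1/(1-\epsilon)$ when $d\gg\log(s/\delta)$, and also when $\log s\gg d$. In particular, the coefficients of $d$ and $\log(s/\delta)$ in (\ref{eq:new}) are optimal.

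\subsection{Computational complexity}
SRS costs $O(nN_1N_2)$ operations, so under Corollary \ref{co:optimal} a complete sketch costs $O((r+s\log(s/\delta))N_1N_2)$. All sufficient sample sizes above also hold for SRS without replacement. Indeed, when both versions use the same directions, the global maximizer for each direction is either selected at that step or was selected earlier.

\subsection{Discussion and conclusion}
Under the conditions of Theorem \ref{th:main}, repeated columns cost SRS only a factor $1/(1-\epsilon)$, whether or not the subspaces are independent. The ambient dimension needed to guarantee this for all population profiles is $d^{3/2}$ up to logarithms. We have not optimized the powers of $\ell$. For the exponent of $\Delta$ in (\ref{eq:ambient}), our results show only that the best value lies between $3/2$ and $2$.

\section{Proofs}
\label{sec:proofs}
Write $N=N_1$. We first show that the orientation-averaged probability of a cluster is spread over many columns. We then show that the actual probabilities stay close to their averages in relative terms, even when they are exponentially small.

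\subsection{Collecting a basis}
\begin{proof}[Proof of Lemma \ref{lm:coupon}]
While fewer than $d$ different columns of cluster $i$ have appeared, each draw adds a new one with probability at least $p_i^-$. The cluster is therefore left incomplete with probability at most $\PP[\mathrm{Bin}(n,p_i^-)\le d]$. By the Chernoff bound, this is at most $\exp(-\nu+d+d\log(\nu/d))$. With $x=\sqrt{2\log(s/\delta)/d}$, we have $\nu/d=1+x+x^2/2\le e^x$, so the bound is at most $\delta/s$. A union bound gives sufficiency.

For necessity, the rarest cluster must be hit $d$ times, so Markov's inequality gives $np_{\min}\ge(1-\delta)d$. Also $\delta\ge(1-p_{\min})^n\ge e^{-np_{\min}/(1-p_{\min})}$, and clearly $n\ge sd$. Finally, multinomial counts are negatively associated. Together with convexity, this gives
\[
e^{-2\delta}\le1-\delta\le\prod_i\big(1-(1-p_i)^n\big)\le e^{-s(1-1/s)^n}\le\exp\big(-se^{-n/(s-1)}\big).\qedhere
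\]
\end{proof}

\subsection{The cells of one cluster}
Let $\bq_{ik}$ be the columns of $\bQ_i$. For $\bu\in\Sp^{d-1}$, set $Z_i(\bu)=\max_k(\bu^T\bq_{ik})^2$, and let $V_{ik}$ be the cell on which index $k$ attains the maximum. Write $\bU_j^T\bphi=\sqrt{B_j}\,\bu_j$ with $\|\bu_j\|=1$. Given $\bQ$, all the $B_j$ and $\bu_j$ are independent, $B_j\sim\mathrm{Beta}(d/2,m/2)$, and $\bu_j$ is uniform. SRS chooses the cluster with the largest score $M_j=B_jZ_j(\bu_j)$. Hence
\begin{equation}
\bar w_{ik}:=\EE[w_{ik}\mid\bQ]=\int_{V_{ik}}\Psi(Z_i(\bu))\,d\sigma,\qquad \Psi(z)=\PP\big[B_iz>\max_{j\ne i}M_j\mid\bQ\big],
\label{eq:avg}
\end{equation}
and $\Psi$ is nondecreasing.

For $\alpha\in\{1/2,1,3/2,\dots\}$ and $0\le z\le1$,
\begin{equation}
\frac{z^\alpha}{\max(2,2\alpha)}\le\PP[\mathrm{Beta}(\alpha,1/2)\le z]\le z^\alpha.
\label{eq:beta}
\end{equation}
Indeed, the ratio of this beta density to $\alpha z^{\alpha-1}$ is increasing, and its value at zero is at least $1/\max(2,2\alpha)$. Let $\omega(z)$ be the measure of the double cap $\{\bu:1-(\bu^T\bq)^2\le z\}$. It is the probability in (\ref{eq:beta}) for $\alpha=(d-1)/2$. Define
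\[
A_i(\bu)=\omega(1-Z_i(\bu)),\qquad g_i(t)=\sigma\{A_i\le t\}.
\]
Thus $g_i(t)$ is the measure of the union of the double caps of measure $t$ around the $\bq_{ik}$. For fixed $\bu$, the variable $A_i(\bu)$ is the minimum of $n_i$ independent uniform variables on $[0,1]$.

\begin{lemma}
Let $0<\eta<1$ and $n_i\ge d/\eta$. With probability at least $1-e^{-n_i/30}-4\eta^{-1}e^{-\eta n_i/(2d)}$ over $\bQ_i$,
\begin{equation}
g_i(t)\ge\tfrac12\min(n_it,1)\quad\text{for all }t\in[0,1],
\label{eq:cover}
\end{equation}
and there is a set $H$ with $\sum_{k\in H}\bar w_{ik}\le2\eta\bar p_i$ and $\bar w_{ik}\le2\eta\bar p_i/d$ for all $k\notin H$.
\label{lm:cells}
\end{lemma}

\begin{proof}
We have $\EE g_i(1/n_i)\ge1-1/e$, and changing one column changes $g_i(1/n_i)$ by at most $1/n_i$. By McDiarmid's inequality, $g_i(1/n_i)\ge1/2$ with probability at least $1-e^{-n_i/30}$. Each cell is the union of a spherically convex set containing $\bq_{ik}$ and its negative. In polar coordinates around $\bq_{ik}$, the fraction of a double cap that lies in the cell is therefore nonincreasing in the size of the cap. Summing over $k$ shows that $g_i(t)/t$ is nonincreasing. Since $g_i$ is nondecreasing, (\ref{eq:cover}) follows.

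Let $v_k=\sigma(V_{ik})$. We bound its moments by the argument used for the second moment in \cite{devroye}. For $j$ independent uniform points to lie in $V_{ik}$, the other columns must avoid the double cap around each point that reaches $\bq_{ik}$. The measures $T_1,\dots,T_j$ of these caps are independent and uniform on $[0,1]$. Thus
\begin{equation}
\EE v_k^j\le\EE\big(1-\max(T_1,\dots,T_j)\big)^{n_i-1}=\frac{j!\,(n_i-1)!}{(n_i+j-1)!}\le\frac{j!}{n_i^j}.
\label{eq:moments}
\end{equation}
It follows that $\EE[n_iv_ke^{n_iv_k/2}]\le4$. For $H=\{k:v_k>\eta/d\}$, we get $\EE\sum_{k\in H}v_k\le4e^{-\eta n_i/(2d)}$. By Markov's inequality, $\sum_{k\in H}v_k\le\eta$ except with probability $4\eta^{-1}e^{-\eta n_i/(2d)}$.

Finally, (\ref{eq:cover}) gives
\[
\sigma(V_{ik}\cap\{A_i\le t\})\le\min(t,v_k)\le2\max(1/n_i,v_k)\,g_i(t).
\]
The integrand in (\ref{eq:avg}) is a nonincreasing function of $A_i$, hence almost everywhere a nonnegative mixture of the indicators of $\{A_i\le t\}$. Therefore $\bar w_{ik}\le2\max(1/n_i,v_k)\bar p_i$, which proves both claims about $H$.
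\end{proof}

Inequality (\ref{eq:moments}) also gives $\PP[n_iv_k>x]\le2e^{-x/2}$. Since $w_{ik}\le v_k$ for any subspaces, a union bound proves Remark \ref{rm:large}.

\begin{lemma}
If (\ref{eq:cover}) holds, then $\bar p_i\ge n_{\min}/(4N_2)$. If $N\ge C(d+\log s)$, then $\bar p_i\ge e^{-C(d+\log s)}$ for every $\bQ$.
\label{lm:lower}
\end{lemma}

\begin{proof}
Condition on $\bQ$. By (\ref{eq:cover}), $g_j(t)\le\min(n_jt,1)\le2(n_j/n_{\min})g_i(t)$. Averaging over the common law of the $B_j$ shows that the tails $h_j(x)=\PP[M_j>x]$ satisfy $\sum_jh_j\le Kh_i$, where $K=2N_2/n_{\min}$. Since $h_i(M_i)$ is uniform, $\bar p_i\ge\EE(1-Kh_i(M_i))_+=1/(2K)$.

For the second claim, take $k=\lceil\log(2s)\rceil$ and $t=e(d+2k)/N\le1/4$. From $\EE B_j^k\le((d+2k)/N)^k$ we get $\PP[B_j\ge t]\le1/(2s)$, and so $\bar p_i\ge\frac12\PP[M_i>t]$. The score $M_i$ dominates the square of one coordinate of a uniform unit vector. That coordinate has density at least $c\sqrt N(1-y^2)^{N/2}$. Integrating over $[\sqrt t,\sqrt{2t}]$ gives $\PP[M_i>t]\ge ce^{-2Nt}$.
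\end{proof}

\subsection{Low-degree components of symmetric convex sets}
For a general set of measure $e^{-\beta}$, hypercontractivity bounds the norm of the degree-$2k$ part of its normalized indicator by order $\beta^k$. Here we obtain order $\beta^{k/2}$ for symmetric convex constraints. This gain produces the exponent $3/2$.

We start with the standard Gaussian measure $\gamma$ on $\RR^d$ and the operator $P_\rho F(\bx)=\int F(\rho\bx+\sqrt{1-\rho^2}\,\bz)\,d\gamma(\bz)$, for $0<\rho<1$. Two classical inequalities are needed \cite{bgl}. If $d\pi=h\,d\gamma$ is a probability measure, then $\KL(\pi\|\gamma)\le\frac12\EE_\pi\|\nabla\log h\|^2$ (log-Sobolev). If $h$ is also log-concave, then $\mathrm{Var}_\pi f\le\EE_\pi\|\nabla f\|^2$ (Poincar\'e). The device of applying the latter to the derivatives of an even function comes from \cite{cfm}.

\begin{lemma}
Let $F\ge0$ be bounded, even, log-concave and compactly supported, with $\int F\,d\gamma=1$. With $\kappa=\rho^2/(1-\rho^2)$,
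\[
\log\|P_\rho F\|_2^2\le8\kappa^2\log\|F\|_2^2.
\]
\label{lm:gauss}
\end{lemma}

\begin{proof}
The function $h=P_\rho F=e^{-\psi}$ is even, and it is log-concave by Pr\'ekopa's theorem. Let $\pi_{\bx}$ have density $F(\rho\bx+\sqrt{1-\rho^2}\,\bz)/h(\bx)$ with respect to $\gamma(d\bz)$, and let $\bm\Sigma_{\bx}$ be its covariance. Differentiation gives $\nabla^2\psi(\bx)=\kappa(\bI-\bm\Sigma_{\bx})$. By the Poincar\'e inequality, the eigenvalues $\lambda_j$ of $\bm\Sigma_{\bx}$ lie in $(0,1]$. Since Gaussians maximize entropy for a given covariance,
\[
\tfrac14\|\bI-\bm\Sigma_{\bx}\|_F^2\le\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\le\KL(\pi_{\bx}\|\gamma)\le\log\frac{P_\rho(F^2)(\bx)}{h(\bx)^2},
\]
where the last step is Jensen's inequality.

Put $z=\|h\|_2^2\ge1$ and $d\pi=h^2d\gamma/z$. Then $\EE_\pi\log h\ge-\log\EE_\pi(1/h)=\log z$, so $\KL(\pi\|\gamma)\ge\log z$. Each $\partial_j\psi$ is odd and thus has mean zero under $\pi$. The log-Sobolev, Poincar\'e and Jensen inequalities now give
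\[
\log z\le2\EE_\pi\|\nabla\psi\|^2\le2\EE_\pi\|\nabla^2\psi\|_F^2\le8\kappa^2\log\EE_\pi\frac{P_\rho(F^2)}{h^2}=8\kappa^2\log\frac{\|F\|_2^2}{z}.\qedhere
\]
\end{proof}

\begin{lemma}
Let $N\ge Cd^{3/2}$, and let $\bx$ denote the first $d$ coordinates of $\by\in\Sp^{N-1}$. Suppose $\mathcal K\subset\RR^d$ is convex, $\mathcal K=-\mathcal K$, and $\sigma\{\bx\in\mathcal K\}=e^{-\beta}$ with $\beta\ge1$. For $1\le k\le cN$, the spherical harmonic component $f_k$ of degree $2k$ of $f(\by)=e^\beta\one_{\mathcal K}(\bx)$ satisfies $\|f_k\|_2^2\le(C\beta)^k$.
\label{lm:convex}
\end{lemma}

\begin{proof}
The law $\mu$ of $\bx$ has density $\frac{\Gamma(N/2)}{\pi^{d/2}\Gamma(m/2)}(1-\|\bx\|^2)_+^{(m-2)/2}$. In this proof let $\gamma=\mathcal N(0,\bI/(m-2))$, to which Lemma \ref{lm:gauss} applies after rescaling. Then $d\mu/d\gamma=L(\|\bx\|^2)$, where
\[
L(v)=L(0)\exp\Big(-\frac{m-2}{2}\sum_{j\ge2}\frac{v^j}{j}\Big)\quad(v<1),\qquad L(v)=0\quad(v\ge1).
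\]
This density is even and log-concave in $\bx$, and $L$ is nonincreasing.

\emph{Step 1: the density is bounded in $L^2(\gamma)$.} Let $\gamma_0=\mathcal N(0,\bI/N)$. The ratio $d\mu/d\gamma_0$ is largest at $\|\bx\|^2=(d+2)/N$, where Stirling's formula bounds it by $C\sqrt{N/(m-2)}\le C$. Hence
\[
\int L^2\,d\gamma\le C\int\Big(\frac{d\gamma_0}{d\gamma}\Big)^2d\gamma=C\Big(1-\frac{(d+2)^2}{N^2}\Big)^{-d/2}\le C.
\]

\emph{Step 2: every polynomial $h$ of degree at most $2k$ satisfies $\int h^2d\gamma\le C^k\int h^2d\mu$.} Set
\[
v_0=\frac{(d-2\sqrt d)_+}{N},\qquad v_1=\frac{d+2\sqrt{6dk}+12k}{m-2}\le\frac12.
\]
Under $\mu$, $\|\bx\|^2$ has mean $d/N$ and variance at most $2d/N^2$. Thus $1/2\le\mu\{\|\bx\|^2\ge v_0\}\le L(v_0)$. On $[0,1/2]$ we have $-(\log L)'(v)\le Nv$. Since $d^2/N\le\sqrt d$, we also have $v_1-v_0\le C(\sqrt{dk}+k)/N$. Therefore
\[
\log\frac{L(v_0)}{L(v_1)}\le Nv_1(v_1-v_0)\le\frac{C(d+k)(\sqrt{dk}+k)}{N}\le Ck.
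\]
The bound $\PP[\chi_d^2>d+2\sqrt{dt}+2t]\le e^{-t}$ gives $\gamma\{\|\bx\|^2>v_1\}\le e^{-6k}$. Gaussian hypercontractivity gives $\|h\|_4^2\le9^k\|h\|_2^2$. By the Cauchy--Schwarz inequality, the region $\|\bx\|^2>v_1$ contributes at most a fraction $(9e^{-3})^k\le1/2$ of $\int h^2d\gamma$. On its complement $L\ge e^{-Ck}/2$, which proves the step.

\emph{Step 3: conclusion.} Let $F=e^\beta\one_{\mathcal K}L$. By Step 1, $\log\|F\|_2^2\le C\beta$. Lemma \ref{lm:gauss} with $\rho^2=1/(2\sqrt\beta)$ yields $\|P_\rho F\|_2\le C$. Since $P_\rho$ multiplies Hermite polynomials of degree $j$ by $\rho^j$, the projection of $F$ on polynomials of degree at most $2k$ has norm at most $C(4\beta)^{k/2}$. Averaging monomials shows that $h(\bx)=\EE[f_k(\by)\mid\bx]$ agrees on the unit ball with such a polynomial. Moreover, $\int h^2d\mu\le\|f_k\|_2^2$. By Step 2,
\[
\|f_k\|_2^2=\int ff_k\,d\sigma=\int Fh\,d\gamma\le(C\beta)^{k/2}\|f_k\|_2.\qedhere
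\]
\end{proof}

\subsection{Concentration of the sampling probabilities}
The next proof follows the strategy of Klartag and Regev \cite{kr}, who studied how a random equator samples a small set. They combine the spectrum of an averaging operator with hypercontractivity, in the manner of \cite{kkl}. Here the operator involves $s$ independent rotations, and its bounds do not depend on $s$.

\begin{lemma}
Fix $\bQ$ and a set $J$ of columns of cluster $i$. Let $w_J=\sum_{k\in J}w_{ik}$, and suppose $\bar w_J:=\EE[w_J\mid\bQ]\ge e^{-b}$. Let $b\ge a\ge2$ be integers and $0<\eta\le1$. Assume that either
\[
\text{(a)}\ \ N\ge C\eta^{-1}a^4b^2,\qquad\text{or}\qquad\text{(b)}\ \ b\ge d\ \text{ and }\ N\ge C\eta^{-1}a^4b^{3/2}.
\]
Then $\PP[\,|w_J/\bar w_J-1|>\eta\mid\bQ]\le2e^{-a}$.
\label{lm:conc}
\end{lemma}

\begin{proof}
Realize $\bU_j$ as the first $d$ columns of a Haar matrix $\bR_j\in SO(N)$, and put $\by_j=\bR_j^T\bphi$. Both $\bu_j$ and $M_j$ are functions of $\by_j$. With $V_J=\bigcup_{k\in J}V_{ik}$, define on $(\Sp^{N-1})^s$
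\[
f(\by_1,\dots,\by_s)=\bar w_J^{-1}\,\one\{\bu_i\in V_J\}\prod_{j\ne i}\one\{M_j<M_i\}.
\]
Then $\int f\,d\sigma=1$, $0\le f\le e^b$, and $f$ is even in each argument. Moreover, $w_J/\bar w_J=Tf$, where
\[
Tf(\bR_1,\dots,\bR_s)=\int f(\bR_1^T\bphi,\dots,\bR_s^T\bphi)\,d\sigma(\bphi).
\]
Expand $f=\sum_{\bk}f_{\bk}$, where $f_{\bk}$ is a spherical harmonic of degree $2k_j$ in $\by_j$. Call $k=\sum_jk_j$ its level, and let $f_k$ be the sum of the terms of level $k$. In particular, $f_0=1$.

\emph{Step 1: the spectrum of $T$.} Let $t=\bphi^T\bphi'$ for independent uniform $\bphi,\bphi'$. Given $t$, the pairs $(\bR_j^T\bphi,\bR_j^T\bphi')$ are independent and uniform among pairs with inner product $t$. Let $G_j$ be the Gegenbauer polynomial of degree $j$ for $\Sp^{N-1}$, normalized by $G_j(1)=1$. The Funk--Hecke formula \cite{muller}, applied in each argument, shows that the functions $Tf_{\bk}$ are orthogonal and that
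\[
\|Tf_{\bk}\|_2^2=\lambda_{\bk}\|f_{\bk}\|_2^2,\qquad\lambda_{\bk}=\EE\prod_jG_{2k_j}(t).
\]
The $G_j$ are the orthogonal polynomials of the law of $t$. Hence
\begin{equation}
\lambda_{\bk}=0\quad\text{if }k_j>k/2\text{ for some }j.
\label{eq:vanish}
\end{equation}
In particular, $Tf_1=0$. Laplace's formula \cite{muller} reads $G_j(t)=\EE_\zeta(t+\mathrm i\zeta\sqrt{1-t^2})^j$, where $\zeta$ is a coordinate of a uniform point of $\Sp^{N-2}$. The variable $W=t^2+(1-t^2)\zeta^2$ has law $\mathrm{Beta}(1,(N-2)/2)$. By Jensen's inequality, $|G_{2k_j}(t)|\le\EE[W^k\mid t]^{k_j/k}$ for $k\ge1$. Consequently,
\begin{equation}
\lambda_{\bk}\le\EE W^k\le(2k/N)^k.
\label{eq:spectrum}
\end{equation}

\emph{Step 2: hypercontractivity.} On a compact connected manifold with Ricci curvature at least $\kappa>0$, the heat semigroup at time $\tau$ is a contraction from $L^2$ to $L^q$ for $q-1=e^{2\kappa\tau}$ \cite{bgl}. A sum $h$ of Laplace eigenfunctions with eigenvalues at most $\lambda$ therefore satisfies $\|h\|_q\le(q-1)^{\lambda/(2\kappa)}\|h\|_2$. Since the heat kernel is positive, this also holds for Hilbert-space-valued $h$.

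Products of copies of $\Sp^{N-1}$ have $\kappa=N-2$. Give $SO(N)$ the metric $\frac12\operatorname{tr}(\mathbf X^T\mathbf Y)$, so that $SO(N)^s$ has $\kappa=(N-2)/2$. Both Laplacians are sums of squares of the generators of coordinate rotations, so $T$ preserves eigenvalues. At level $k$, these are at most $2k(2k+N-2)$. Either hypothesis gives $b^{2b/(N-2)}\le2$. Thus, for $h$ of level $k\le b$ and $1\le q-1\le b$,
\begin{equation}
\|h\|_q\le(2(q-1))^k\|h\|_2,\qquad\|Th\|_q\le(2(q-1))^{2k}\|Th\|_2.
\label{eq:hyper}
\end{equation}
For $1\le k\le b$, take $q=1+b/k$, with conjugate exponent $q'$. Then $\|f\|_{q'}\le e^{b/q}\le e^k$. From $\|f_k\|_2^2\le\|f\|_{q'}\|f_k\|_q$ we obtain $\|f_k\|_2\le(2eb/k)^k$. By (\ref{eq:spectrum}),
\begin{equation}
\|Tf_k\|_2\le\Big(\frac{Cb^2}{kN}\Big)^{k/2}.
\label{eq:generic}
\end{equation}

\emph{Step 3: the gain from convexity.} We show that in case (b),
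\begin{equation}
\|Tf_k\|_2\le(Cb^{3/2}/N)^{k/2}\qquad(2\le k\le b).
\label{eq:improved}
\end{equation}
For $k\ge\sqrt b$ this follows from (\ref{eq:generic}), so assume $k<\sqrt b$.

For $x>0$, let $\mathcal K_x=\prod_{j\ne i}\{\by_j:M_j<x\}$, and let $e^{-\beta_j}$ be the measure of its $j$th factor. Suppose first that $\sigma(\mathcal K_x)\ge e^{-2b}$, that is, $\sum_j\beta_j\le2b$. Let $E_{j,h}$ be the squared norm of the degree-$2h$ part of $e^{\beta_j}\one\{M_j<x\}$. For an absolute constant $C_1$,
\[
E_{j,h}\le\beta_jC_1^hb^{h-1}\qquad(1\le h\le k).
\]
When $\beta_j\le1$, this follows from Parseval's identity, which gives $E_{j,h}\le e^{\beta_j}-1\le2\beta_j$. When $\beta_j>1$, it follows from Lemma \ref{lm:convex}, because $M_j<x$ is a symmetric convex constraint on the first $d$ coordinates of $\by_j$. With $z=1/(2C_1b)$, we deduce
\[
\prod_{j\ne i}\Big(1+\sum_{h=1}^kE_{j,h}z^h\Big)\le\prod_{j\ne i}(1+\beta_j/b)\le e^2.
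\]
Comparing coefficients shows that, for $1\le h\le k$, the level-$h$ part of $\one_{\mathcal K_x}$ has norm at most $\sigma(\mathcal K_x)(Cb)^{h/2}$. If instead $\sigma(\mathcal K_x)<e^{-2b}$, that norm is at most $e^{-b}$.

Let $\Phi_h(\by_i)$ be the level-$h$ part of $f$ in the other arguments, regarded as an element of $L^2((\Sp^{N-1})^{s-1})$. The two cases, with $x=M_i$, give
\[
\|\Phi_h(\by_i)\|\le(Cb)^{h/2}(1+\bar f(\by_i)),\qquad\bar f=\bar w_J^{-1}\one\{\bu_i\in V_J\}\,\sigma(\mathcal K_{M_i}).
\]
The marginal $\bar f$ has mean one and is at most $e^b$. Hence $\|\Phi_h\|_{q'}\le2e^k(Cb)^{h/2}$ for $q=1+b/k$. Apply the duality argument of Step 2 to the degree-$2(k-h)$ part of $\Phi_h$. It shows that the part of $f_k$ with $k_i=k-h$ has norm at most
\[
2e^k(2b/k)^{k-h}(Cb)^{h/2}.
\]
By (\ref{eq:vanish}), only the parts with $h\ge k/2$ contribute to $Tf_k$. Since $b/k\ge\sqrt b$, each of them has norm at most $(Cb^{3/2}/k)^{k/2}$. There are at most $k$ of them, so (\ref{eq:spectrum}) proves (\ref{eq:improved}).

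\emph{Step 4: summation.} Let $\theta=b^2/N$ in case (a) and $\theta=b^{3/2}/N$ in case (b). By (\ref{eq:hyper}) with $q=a+1$, together with (\ref{eq:generic}) or (\ref{eq:improved}),
\[
\Big\|\sum_{k=2}^bTf_k\Big\|_{a+1}\le\sum_{k\ge2}(Ca^4\theta)^{k/2}\le\frac{\eta}{2e}.
\]
This sum of functions thus exceeds $\eta/2$ in absolute value with probability at most $e^{-a}$. For the remaining levels, use $W\le1$ and $2(b+1)/N\le\eta e^{-4}$ to get
\[
\Big\|\sum_{k>b}Tf_k\Big\|_2^2\le\EE W^{b+1}\,\|f\|_2^2\le(\eta e^{-4})^{b+1}e^b\le\eta^2e^{-3b-4}.
\]
By Chebyshev's inequality, they too exceed $\eta/2$ with probability at most $e^{-a}$.
\end{proof}

\subsection{The sample complexity bound}
\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\eta=\epsilon/10$. By the condition on $n_{\min}$, the conclusions of Lemma \ref{lm:cells} hold for all clusters with probability at least $1-\delta/3$. Fix such a $\bQ$.

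In cluster $i$, place the columns outside $H$ into groups, closing each group $J$ as soon as $\bar w_J\ge2\eta\bar p_i/d$. Each closed group has $\bar w_J\le4\eta\bar p_i/d$, and there are at most $d/(2\eta)$ of them. The leftover columns have total averaged probability below $\eta\bar p_i$. The closed groups therefore carry at least $(1-3\eta)\bar p_i$.

Apply Lemma \ref{lm:conc} with $a=\lceil C\ell\rceil$ to every closed group and to every whole cluster. By Lemma \ref{lm:lower}, we may take $b=\lceil C(\Delta+\ell)\rceil$, and case (a) applies if the second term attains the minimum in (\ref{eq:ambient}). If the first term attains it, the same lemma allows $b=\lceil C(d+\ell)\rceil$, and case (b) applies. There are at most $s+r/(2\eta)$ sets. With probability at least $1-\delta/3$, all of them satisfy $|w_J/\bar w_J-1|\le\eta$. In particular, $|p_i/\bar p_i-1|\le\eta$ and $p_i\ge n_{\min}/(5N_2)$.

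Removing any $d-1$ columns touches at most $d-1$ groups. The untouched groups have averaged probability at least $(1-7\eta)\bar p_i$. Hence
\begin{equation}
p_i^-\ge(1-8\eta)\bar p_i\ge(1-9\eta)p_i.
\label{eq:trim}
\end{equation}
Lemma \ref{lm:coupon} completes the proof.
\end{proof}

\subsection{Failure below the critical dimension}
\begin{proof}[Proof of Theorem \ref{th:counter}]
All statements about the data below hold with probability tending to one. Since SRS is invariant under scaling of $\bphi$, we take $\bphi$ standard Gaussian.

\emph{Step 1: column probabilities are governed by angles.} Cover $\Sp^{d-1}$ by $(C\sqrt d)^d$ caps of angular radius $1/(2\sqrt d)$, each of measure at least $(c/\sqrt d)^d$. As $n_2=d^{2d}$, a union bound shows that every cap contains a column of $\bQ_2$. Thus $Z_2\ge1-1/d$ everywhere.

Let $\bx$ be column $k$ of cluster 1, let $\tau_k$ be the sine of its angle to the second subspace, and put $z_k=\tau_k/(1+\tau_k)\le1/2$. Let $\mathbf P=\bU_2\bU_2^T$ and $\bu=\mathbf P\bx/\|\mathbf P\bx\|$. The matrix $\bx\bx^T-\bu\bu^T$ has nonzero eigenvalues $\pm\tau_k$, and $\mathbf P-\bu\bu^T$ projects on a $(d-1)$-dimensional space orthogonal to $\bx$ and $\bu$. Cluster 1 wins whenever $(\bphi^T\bx)^2>\|\mathbf P\bphi\|^2$. With independent chi-square variables, (\ref{eq:beta}) gives
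\begin{equation}
p_1\ge\PP[\tau_k\chi_1^2>\chi_d^2]\ge z_k^{d/2}/d.
\label{eq:plow}
\end{equation}
Conversely, $\bx$ can win only if $(\bphi^T\bx)^2\ge(1-1/d)\|\mathbf P\bphi\|^2$. The matrix $\bx\bx^T-(1-1/d)\bu\bu^T$ has one positive eigenvalue, which is at most $\tau_k+1/d$. Hence
\begin{equation}
w_{1k}\le\PP\big[(\tau_k+1/d)\chi_1^2\ge(1-1/d)\chi_{d-1}^2\big]\le(z_k+1/d)^{(d-1)/2}.
\label{eq:wup}
\end{equation}
Summing over $k$ gives $p_1\to0$, so $p_{\min}=p_1$.

\emph{Step 2: the angles are spread out.} Let $\bA=\bU_1^T\mathbf P\bU_1$ and $\bA_0=\bA-(\operatorname{tr}\bA/d)\bI$, so that $\tau_k^2=1-\bq_{1k}^T\bA\bq_{1k}$. Write $\bU_2=\bG(\bG^T\bG)^{-1/2}$ with $\bG$ an $N\times d$ standard Gaussian matrix. Its singular values lie within $\sqrt N\pm1.1\sqrt d$, hence in $[\sqrt N/5,2\sqrt N]$. By the Marchenko--Pastur law, the square Gaussian matrix $\bU_1^T\bG$ has at least $cd$ singular values above $\sqrt d$ and at least $cd$ below $\sqrt d/20$. Its norm is at most $3\sqrt d$. Thus $\bA$ has at least $cd$ eigenvalues above $d/(4N)$ and at least $cd$ below $d/(16N)$. It follows that
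\[
\|\bA_0\|_F\ge cd^{3/2}/N,\qquad\|\bA_0\|\le Cd/N.
\]

Given $\bA$, the variables $\zeta_k=d\,\bq_{1k}^T\bA_0\bq_{1k}/(\sqrt2\|\bA_0\|_F)$ are i.i.d. Their distribution function is uniformly within $O(d^{-1/3})$ of the standard normal one. To see this, write $\bq_{1k}=\bz/\|\bz\|$ with $\bz$ Gaussian. The Berry--Esseen error for $\bz^T\bA_0\bz$ is $O(\|\bA_0\|/\|\bA_0\|_F)=O(d^{-1/2})$. By Chebyshev's inequality, $\|\bz\|^2/d$ is within $d^{-1/3}$ of one except with probability $2d^{-1/3}$.

Let $-t_1$ and $-t_2$ be the normal quantiles of orders $d^{-1/6}$ and $d^{-1/4}$. Then $t_2-t_1\ge c\sqrt{\log d}$. The expected number of $\zeta_k\le-t_1$ is $O(d^{23/24})$, so there are fewer than $d$ of them. At least one $\zeta_k$ is below $-t_2$, since $n_1d^{-1/4}\to\infty$. The largest and the $d$th largest values of $\tau_k^2$ therefore differ by at least $g=c\sqrt{d\log d}/N$. By the assumption on $N$, $gd/\log d\to\infty$.

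\emph{Step 3: conclusion.} Let $z_*$ and $z_\circ$ be the largest and the $d$th largest $z_k$. Then $z_*-z_\circ\ge g/8$. For large $d$, this gives $z_*\ge1/d$ and $z_\circ+1/d\le z_*-g/16\le z_*(1-g/8)$. By (\ref{eq:plow}) and (\ref{eq:wup}),
\[
p_1^-/p_1\le n_1d\,z_*^{-1/2}(1-g/8)^{(d-1)/2}\le d^3e^{-g(d-1)/16}\le e^{-cgd}.
\]
The two subspaces are independent, so a spanning sketch must contain a column of cluster 1 other than its $d-1$ most likely ones. With $n\le d^K/p_1$ draws, this has probability at most $np_1^-\le d^Ke^{-cgd}\to0$. Finally, Markov's inequality gives $p_i\le d\,\bar p_i$ and $p_i\le d\,\EE p_i$ for $i=1,2$. The last assertion follows on replacing $K$ by $K+1$.
\end{proof}

\subsection{The population threshold}
\begin{proof}[Proof of Theorem \ref{th:balance}]
\emph{Part 3.} Let $E(s,d)=\EE\max_{j\le s}(X_j-d)$, which is nondecreasing in both arguments. Since $\EE[(m-2)/Y_j]=1$, Jensen's inequality gives $\Lambda\ge E(s,d)/2$. In particular, $\Lambda\ge E(2,2)/2=1/2$. Also $E(s,d)\ge E(s,1)\ge c\log s$, by the usual estimate for Gaussian maxima.

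Next, $E(s_1s_2,d_1+d_2)\ge E(s_1,d_1)+E(s_2,d_2)$. To see this, split the Gaussian vectors into $s_2$ groups of size $s_1$. Select a winner in each group using the first $d_1$ coordinates, and then select among the winners using the other coordinates. Moreover, $E(2,d)=\frac12\EE|X_1-X_2|\ge c\sqrt d$, because $(X_1-X_2)/2$ is distributed as the inner product of two independent Gaussian vectors. If $k=\lfloor\log_2s\rfloor\le d$, we obtain $E(s,d)\ge kE(2,\lfloor d/k\rfloor)\ge c\sqrt{dk}$. If $k>d$, the bound $c\log s$ suffices. This proves the lower bound.

For the upper bound, take $k=\lceil\log s+\sqrt{d\log s}\rceil$. The hypothesis gives $m\ge\max(d,4k)$. The moments of order $k$ of $X_j$ and $1/Y_j$ yield
\[
2\Lambda+d\le s^{1/k}(d+2k)\frac{m}{m-2k}\le\Big(1+\frac{2\log s}{k}\Big)(d+2k)\Big(1+\frac{4k}{m}\Big)\le d+Ck.
\]

\emph{The role of $\Lambda$.} The variable $\log B_j$ has the log-concave density $f(y)\propto e^{dy/2}(1-e^y)^{m/2-1}$ on $y<0$. Let $F$ be its distribution function, and define
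\[
S(x)=s\,\PP\big[e^{-x}B_1>\max_{j\ge2}B_j\big]=s\int f(y)F(y-x)^{s-1}dy.
\]
Then $S(0)=1$. As $m\ge3$, $f$ vanishes at both ends of its support. Integration by parts gives
\[
-S'(0)=s(s-1)\int f^2F^{s-2}=-s\int f'F^{s-1}=\EE\Big[\frac{m-2}{2}\max_j\frac{B_j}{1-B_j}-\frac d2\Big]=\Lambda.
\]
For $x\ge0$, we have $-S'(x)=s(s-1)\int f(y)f(y-x)F(y-x)^{s-2}dy\le\Lambda$. Here we used $2f(y)f(y-x)\le f(y)^2+f(y-x)^2$ and $F(y-x)\le F(y)$. Moreover, $S$ is log-concave by Pr\'ekopa's theorem. Together these facts give
\begin{equation}
1-\Lambda x\le S(x)\le e^{-\Lambda x}\qquad(x\ge0).
\label{eq:S}
\end{equation}
Since $Z_j\le1$ for all $j$,
\begin{equation}
s\bar p_i\ge\int S\big(\log(1/Z_i)\big)\,d\sigma.
\label{eq:limit}
\end{equation}
As the other populations grow, $Z_j\to1$ almost surely for $j\ne i$. By dominated convergence, $s\bar p_i$ tends to the right side of (\ref{eq:limit}).

\emph{Part 1.} Put $\alpha=(d-1)/2$. By (\ref{eq:beta}), $\omega(z)\ge(z/4)^\alpha$, so $1-Z_i\le4A_i^{1/\alpha}$. Since $\Lambda\ge1/2$, we have $\min(1,\Lambda\log(1/z))\le4\Lambda(1-z)$ on $(0,1]$. Let $\lambda=\log(4/\epsilon)$ and $t=\lambda/n_i$. By (\ref{eq:S}), (\ref{eq:limit}) and Jensen's inequality,
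\[
1-s\bar p_i\le I_1+16\Lambda I_2^{1/(2\alpha)},\qquad I_1=\sigma\{A_i>t\},\quad I_2=\int\min(A_i,t)^2\,d\sigma.
\]
We have $\EE I_1\le\epsilon/4$ and $\EE I_2\le2/n_i^2$. Changing one column changes $I_1$ by at most $t$ and $I_2$ by at most $t^3$. By McDiarmid's inequality, $I_1\le\epsilon/2$ and $I_2\le3/n_i^2$, except with probability
\[
e^{-\epsilon^2n_i/(8\lambda^2)}+e^{-2n_i/\lambda^6}\le2e^{-c\epsilon^3n_i}.
\]
On this event, $1-s\bar p_i\le\epsilon/2+48K_i\le\epsilon$.

\emph{Part 2.} For any $\bQ_i$ and $z>0$, (\ref{eq:beta}) gives $\sigma\{1-Z_i\le z\}\le n_iz^\alpha$. Outside this set, the integrand in (\ref{eq:limit}) is at most $e^{-\Lambda z}$. The choice $z=\sqrt{K_i}/\Lambda$ bounds the limit by $K_i^{-\alpha/2}+e^{-\sqrt{K_i}}$. The choice $z=(2n_i)^{-1/\alpha}$ bounds it by $\frac12+\frac12e^{-K_i/4}$. The latter is below $1-\epsilon$ when $K_i\ge16\epsilon$ and $\epsilon\le1/4$.
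\end{proof}

\begin{proof}[Proof of Corollary \ref{co:optimal}]
Part 1 of Theorem \ref{th:balance}, applied with $\epsilon/5$, gives $\bar p_i\ge(1-\epsilon/5)/s$ for all $i$ with probability at least $1-\delta/3$. Repeat the proof of Theorem \ref{th:main} with this bound in place of Lemma \ref{lm:lower}. We may now take $b=\lceil C\ell\rceil$, so case (a) of Lemma \ref{lm:conc} applies. By (\ref{eq:trim}), with probability at least $1-\delta$, every cluster satisfies $p_i^-\ge(1-4\epsilon/5)(1-\epsilon/5)/s\ge(1-\epsilon)/s$. Lemma \ref{lm:coupon} gives the result.
\end{proof}

\end{document}
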